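# Deception in Nash Equilibrium Seeking Beyond the Stability-Preserving Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who knows the probing signals of its rivals can bias their model-free Nash equilibrium seeking and steer its own cost to a reference. Tang, Javed, Chen, Krstić and Poveda proved local practical stability of this mechanism under two Hurwitz conditions, one on the deceived game and one on the deceivers' integrators. For twice continuously differentiable costs, we replace both by a rank condition and the stability of certain hidden modes. These weaker conditions are necessary and sufficient for local exponential regulation of the averaged game by deceivers who use only their own costs and actions. The hidden modes also determine the supremum of the possible convergence rates.

A one-parameter family of periodic deceptive laws, which needs a common clock but no model, gives local practical stability whenever the conditions hold. Its parameter must be below a game-dependent threshold, and the probing must be small and fast. The target may be unstable when the deceptive gains are frozen. Convergence is semi-global if the nominal game is globally exponentially stable and the deceivers move their references along a path, starting at the Nash equilibrium, on which the conditions hold.

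## I. INTRODUCTION

When agents learn from measured payoffs, an opponent who knows how they explore can control what they learn. In the Nash equilibrium seeking (NES) scheme of [2], each of $N$ players estimates the slope of its cost $J_i$ with a private sinusoid. The deception mechanism of [1] lets each player $i\le n$ add to its action the sinusoids of a nonempty set of victims $\mathcal D_i\subset\{1,\dots,N\}\setminus\{i\}$:

$$
x_i=u_i+a\Big(\sin\omega_it+\delta_i\sum_{l\in\mathcal D_i}\sin\omega_lt\Big),\qquad 
\dot u_i=-\frac{2k}{a}J_i(x)\sin\omega_it. \tag{1}
$$

Here $a,k>0$, and the sum is absent for $i>n$. To bring its cost to a reference $r_i$, deceiver $i$ uses the integrator

$$
\dot\delta_i=\varepsilon\varepsilon_i\,(J_i(x)-r_i). \tag{2}
$$

The main theorem of [1] gives local exponential convergence to an $\mathcal O(a+1/\omega)$-neighborhood of a deceptive Nash equilibrium (DNE), where $\omega$ scales the frequencies. Besides stability of the nominal game, it requires two conditions:

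* **(H1)** With $\delta$ frozen at its target value, the averaged game has a unique equilibrium, and its Jacobian there is Hurwitz. Such $\delta$ form the *stability-preserving set*.
* **(H2)** The matrix $\operatorname{diag}(\varepsilon_i)S$ is Hurwitz, where $S$ is the derivative of the deceivers' equilibrium costs with respect to $\delta$.

Later work treats stochastic probing [3], oligopolies [4], games on manifolds [5] and bandit learning [6]. These results also keep the deceived game stable. In particular, [4] retains (H1) and (H2), [5] studies the persistence of stable equilibria, and [6] obtains nonlocal convergence for a constant gain that preserves strong monotonicity.

In this paper we determine which references can be regulated at all. We keep (1) and replace (2) by

$$
\dot\eta_i=F_i(t)\eta_i+G_i(t)\begin{bmatrix}J_i(x)-r_i\\ \dot u_i\end{bmatrix},\qquad \dot\delta_i=H_i(t)\eta_i, \tag{3}
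$$

with $\eta_i\in\mathbb R^2$ and smooth periodic coefficients. Player $i$ already computes $\dot u_i$, so (3) needs no new measurement. Our contributions are as follows.

*(1)* We prove local practical exponential stability at every *admissible* point (Definition 2), without (H1), (H2) or nominal stability. The coefficients of (3) depend only on $n$, a desired rate and one small parameter. The game enters only through the thresholds on that parameter, on the probing and on the initial error (Theorem 1).

*(2)* For the averaged game, we show that admissibility is necessary for local exponential regulation, and that the supremum of our rates is optimal. This holds among all $\mathcal C^1$ laws that use each deceiver's own cost and action, even those designed from the model (Theorem 2).

*(3)* If the nominal game is globally exponentially stable, we obtain convergence from any compact set of initial actions along admissible paths that start at the Nash equilibrium (Theorem 3). For $\mathcal C^3$ costs, admissibility is generic when the deceivers can be matched to distinct victims (Proposition 1).

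Several ingredients come from linear control. The rank condition is that of the servomechanism problem [7]. Our hidden modes are the quotient fixed modes, which decide whether a *known* plant can be stabilized by decentralized periodic feedback [9], [10]. Signaling through the plant appears in [8], [12], and decentralized stabilization is applied to learning in games in [13]. Miller [11] used periodic probing for centralized control of compact sets of controllable and observable plants. The step that is new, to our knowledge, is Lemma 2. It adapts the idea of central polynomials [14] to obtain one decentralized law for a compact family of plants, with no minimality or connectivity assumption.

Section II fixes the setting. Section III contains the local results and Section IV the semi-global one. Section V treats generic and two-player games, and Section VI concludes.

## II. PRELIMINARIES

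*1) Notation:* We write $[n]=\{1,\dots,n\}$, $e_i$ for coordinate vectors, $\mathrm{Id}$ for the identity, $\nabla_j$ for the $j$th partial derivative and $\varrho(\cdot)$ for the spectral radius. Let $J^*=(J_1,\dots,J_n)^\top$. Constants denoted by $K$ may change from line to line, but never depend on $a$ or $\omega$.

*2) Games with Deception:* The following assumption is in force throughout.

**Assumption 1.** We have $\omega_i=\omega\bar\omega_i$ with distinct positive rationals $\bar\omega_i$, and $J_i\in\mathcal C^{\nu+1}(\mathbb R^N,\mathbb R)$ with $\nu\in\{1,2\}$. □

The case $\nu=1$ is that of [1]. The deceptive game operator is

$$
\gamma_i(u,\delta)=\nabla_iJ_i(u)+\sum_{j\in[n]:\ i\in\mathcal D_j}\delta_j\nabla_jJ_i(u).
$$

With $w=(u,\delta,\eta)$, the average system of (1), (3) is

$$
\dot u=-k\gamma(u,\delta),\qquad
\dot\eta_i=F_i\eta_i+G_i\begin{bmatrix}J_i(u)-r_i\\-k\gamma_i(u,\delta)\end{bmatrix},\qquad
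\dot\delta_i=H_i\eta_i. \tag{4}
$$

Lemma 4 in the Appendix shows that, on bounded time intervals, the averaging error is of order

$$
\sigma:=a^\nu+\frac1{a^2\omega}.
$$

## III. STABLE DECEPTION WITH PERIODIC DECEPTIVE DYNAMICS

### A. Admissible Operating Points

An *operating point* is a pair $\zeta^*=(u^*,\delta^*)$ with $\gamma(\zeta^*)=0$. It *realizes* the reference $J^*(u^*)$. Unlike a DNE, it need not be stable for frozen $\delta$. At such a point let

$$
A_0=-kD_u\gamma,\qquad B_0=-kD_\delta\gamma,\qquad C_0=DJ^*,\qquad
M=\begin{bmatrix}A_0&B_0\\C_0&0\end{bmatrix}.
$$

Let $b_j$ be the columns of $B_0$ and $c_i$ the rows of $C_0$. For $I\subset[n]$, define the $A_0$-invariant subspaces

$$
\begin{aligned}
\mathcal R_I&=\operatorname{span}\{A_0^\ell b_j:\ j\in I,\ \ell\ge0\},\\
\mathcal N_I&=\{v\in\mathbb R^N:\ c_iA_0^\ell v=e_i^\top A_0^\ell v=0\ \text{ for all } i\in[n]\setminus I,\ \ell\ge0\}.
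\end{aligned}
$$

**Definition 1.** A *hidden mode* is an eigenvalue of the map induced by $A_0$ on $\mathcal N_I/\mathcal R_I$, for some $I\subset[n]$ with $\mathcal R_I\subset\mathcal N_I$. The *margin* is $\lambda^*=-\max\operatorname{Re}\mu$, taken over the hidden modes $\mu$. If there are none, $\lambda^*=\infty$. □

In words, the deceivers in $I$ cannot excite such a mode, the others cannot see it, and the first group cannot signal to the second.

**Definition 2.** An operating point is *admissible* if $M$ is invertible and $\lambda^*>0$. □

**Remark 1.** Every point covered by [1, Thm. 1] is admissible. Under (H1), $A_0$ is Hurwitz, so $\lambda^*>0$. Also $S=-C_0A_0^{-1}B_0$, so $\det M=\det A_0\det S$, which is nonzero under (H2). □

### B. Limits of Integral Action: Two Illustrative Examples

**Example 1 (Unbounded Gains Beyond the Stability-Preserving Set).** Let player 1 deceive player 2 in the strongly monotone game

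$$
J_1=\tfrac12(x_1-x_2)^2-x_2,\qquad J_2=\tfrac12x_2^2+\tfrac12(x_1-x_2)^2-x_1 .
$$

The operating points are $u_1=u_2=\delta$. There $J_1=-\delta$ and

$$
A_0=-k\begin{bmatrix}1&-1\\ \delta-1&2-\delta\end{bmatrix},\qquad b_1=\begin{bmatrix}0\\k\end{bmatrix},\qquad c_1=\begin{bmatrix}0&-1\end{bmatrix}.
$$

The averaged loop with the integrator (2) has a Jacobian of trace $k(\delta-3)$. Hence no integrator gain makes a reference $r\le-3$ exponentially stable. Yet $\det M=-k^2$, $\mathcal R_{\{1\}}=\mathbb R^2$ and $\mathcal N_\emptyset=\{0\}$. Every real reference is therefore realized by an admissible point with $\lambda^*=\infty$. □

**Example 2 (Deceivers Who Depend on Each Other).** Let $\mathcal D_1=\{3\}$, $\mathcal D_2=\{4\}$ and

$$
J_1=\tfrac12x_1^2-x_4,\quad J_2=\tfrac12x_2^2-x_3,\quad J_3=\tfrac12x_3^2-x_1,\quad J_4=\tfrac12x_4^2-x_2 .
$$

Then $A_0=-k\,\mathrm{Id}$, and the equilibrium costs of the deceivers are $(-\delta_2,-\delta_1)$. The matrix $\operatorname{diag}(\varepsilon_i)S$ has zero trace, so (H2) fails for all gains and references. Since $S$ is invertible, every reference is realized by an admissible point. □

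### C. Construction of the Deceptive Dynamics

Regard $v_i=\dot\delta_i$ as the input of deceiver $i$, and put $\Gamma=[A_0\ \ B_0]$. In the variable $z=(u,\delta)-\zeta^*$, the linearized plant in (4) is

$$
\dot z=Az+\sum_{i=1}^nB_iv_i,\qquad y_\alpha=C_\alpha z,\quad \alpha=(i,l)\in[n]\times\{1,2\}, \tag{5}
$$

where

$$
A=\begin{bmatrix}\Gamma\\0\end{bmatrix},\qquad B_i=\begin{bmatrix}0\\e_i\end{bmatrix},\qquad C_{(i,1)}=[c_i\ \ 0],\qquad C_{(i,2)}=e_i^\top\Gamma .
$$

Deceiver $i$ measures $y_{(i,1)}$ and $y_{(i,2)}$. Set $E_{(i,l)}=B_iC_{(i,l)}$, a matrix of rank at most one.

Call a tuple $\pi=(A,(E_\alpha))$ of arbitrary real $d\times d$ matrices *obstructed* if there are $A$-invariant subspaces $V'\subset V$ such that $E_\alpha V\subset V'$ for all $\alpha$, and $A$ has an eigenvalue with nonnegative real part on $V/V'$.

The obstructed tuples form a closed set $\mathcal B_d$. Indeed, along a convergent sequence we may pass to a subsequence on which $\dim V'$ and $\dim V$ are constant and orthonormal bases adapted to $V'\subset V$ converge. All the defining conditions pass to the limit.

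**Lemma 1.** If $M$ is invertible and $\lambda<\lambda^*$, then the tuple $(A+\lambda\,\mathrm{Id},(E_\alpha))$ obtained from (5) is not obstructed.

**Proof:** Let $V'\subset V$ be $A$-invariant with $E_\alpha V\subset V'$ for all $\alpha$. It suffices to show that every eigenvalue of $A$ on $V/V'$ is a hidden mode.

Let $I=\{i:B_i\in V'\}$. Since $A^{\ell+1}B_j=(A_0^\ell b_j,0)$, the subspace

$$
\hat{\mathcal R}=\mathcal R_I\times\operatorname{span}\{e_j:j\in I\}
$$

is $A$-invariant and lies in $V'$. Moreover $\Gamma\hat{\mathcal R}=\mathcal R_I$.

For $i\notin I$, the inclusion $B_iC_{(i,l)}V\subset V'$ forces $C_{(i,l)}V=0$. Using $\Gamma A=A_0\Gamma$, we obtain for $z\in V$

$$
c_iA_0^\ell\Gamma z=C_{(i,1)}A^{\ell+1}z=0,\qquad e_i^\top A_0^\ell\Gamma z=C_{(i,2)}A^\ell z=0 .
$$

Thus $\mathcal R_I\subset\Gamma V\subset\mathcal N_I$. So $\Gamma$ induces a map $V/\hat{\mathcal R}\to\mathcal N_I/\mathcal R_I$ that intertwines $A$ and $A_0$.

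This map is injective. For $z\in V$, the last $n$ coordinates of $Mz$ vanish outside $I$, so $\Gamma z\in\mathcal R_I$ implies $Mz\in\hat{\mathcal R}$. In particular $M\hat{\mathcal R}\subset\hat{\mathcal R}$, with equality because $M$ is invertible. Hence $\Gamma z\in\mathcal R_I$ implies $z\in\hat{\mathcal R}$.

The eigenvalues of $A$ on $V/\hat{\mathcal R}$, and so on its quotient $V/V'$, are therefore hidden modes. ∎

Measure a tuple by the largest operator norm of its entries, and define the compact sets

$$
\mathcal K_d(\varepsilon)=\{\pi:\ \|\pi\|\le1/\varepsilon,\ \ \operatorname{rank}E_\alpha\le1\text{ for all }\alpha,\ \ \operatorname{dist}(\pi,\mathcal B_d)\ge\varepsilon\}.
$$

A *feedback polynomial* is a real polynomial in the noncommuting letters $A,E_\alpha$ in which every monomial contains some $E_\alpha$. It can be evaluated on tuples of any size.

**Lemma 2.** For every $n$ and $\varepsilon>0$ there is a feedback polynomial $X$ such that $A-X(\pi)$ is Hurwitz for all $\pi\in\mathcal K_d(\varepsilon)$ and all $d\le1/\varepsilon$.

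**Proof:** *Step 1: Reducible tuples.* Call $\pi$ reducible if its matrices share a nonzero proper invariant subspace. In a suitable orthonormal basis it is then block upper triangular.

If $\pi\in\mathcal K_d(\varepsilon)$, each diagonal block, of size $d'$ say, belongs to $\mathcal K_{d'}(\varepsilon)$. Norms and ranks do not increase. For the distance bound, note that replacing a diagonal block by an obstructed tuple makes the whole tuple obstructed: use the same subspaces for the first block, and their preimages for the second.

*Step 2: Polynomials that act as scalars.* For each $d$ we construct a feedback polynomial $Z_d$ with the following properties on tuples with all $\operatorname{rank}E_\alpha\le1$:

* (a) $Z_d(\pi)=0$ if $\pi$ has size less than $d$.
* (b) $Z_d(\pi)=z_d(\pi)\,\mathrm{Id}$ with $z_d(\pi)\ge0$ if $\pi$ has size $d$.
* (c) $z_d(\pi)>0$ if, in addition, $\pi$ is irreducible and some $E_\alpha\ne0$.

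Fix $\alpha$ and words $P_1,\dots,P_d,Q_1,\dots,Q_d$ of length less than $d$, the empty word included. On a given tuple, write $E=E_\alpha=bc$ with a column $b$ and a row $c$. Let $\mathsf P$ have columns $P_lb$, let $\mathsf Q$ have rows $cQ_j$, and let $Y=\mathsf Q\mathsf P\in\mathbb R^{d\times d}$. Consider

$$
\det(Y)\,\mathsf P\operatorname{adj}(Y)\,\mathsf Q=\sum_{l,j}\det(Y)\operatorname{adj}(Y)_{lj}\,P_lEQ_j. \tag{6}
$$

We have $Y_{jl}E=EQ_jP_lE$. Applying this identity repeatedly absorbs every entry of $Y$ on the right of (6) into a word. So (6) is the value of a feedback polynomial that does not depend on the tuple.

If the size is less than $d$, then $\det Y=0$ and (6) vanishes. If the size is $d$, then (6) equals $\det(Y)^2\,\mathrm{Id}$. This is clear when $\det Y=0$, and otherwise follows from $\mathsf PY^{-1}\mathsf Q=\mathrm{Id}$. Let $Z_d$ be the sum of (6) over all $\alpha$ and all choices of words. This gives (a) and (b).

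For (c), take $E_\alpha=bc\ne0$. The span of the vectors $Pb$, over all words $P$, is a nonzero invariant subspace, hence $\mathbb R^d$. The common kernel of the rows $cQ$ is a proper invariant subspace, hence zero. Words of length less than $d$ suffice in both cases, because the spans grow strictly with the length until they stabilize. Some choice of words thus has $\det Y\neq0$.

*Step 3: Induction on the size.* We choose $\kappa_1,\kappa_2,\ldots\ge0$ so that

$$
L_d=A-\sum_{j\le d}\kappa_jZ_j
$$

is Hurwitz on $\mathcal K_1(\varepsilon),\dots,\mathcal K_d(\varepsilon)$. Suppose this holds for $d-1$, which is vacuous when $d=1$. By (a), the choice of $\kappa_d$ does not affect smaller sizes.

Let $\pi\in\mathcal K_d(\varepsilon)$ have $z_d(\pi)=0$. By (c), there are two cases. If all $E_\alpha$ vanish, then $L_{d-1}(\pi)=A$, which is Hurwitz because $\pi$ is not obstructed. If $\pi$ is reducible, then $L_{d-1}(\pi)$ is block triangular, and its diagonal blocks are Hurwitz by Step 1 and the induction hypothesis.

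Consequently $z_d$ is positive, and so bounded away from zero, on the compact subset of $\mathcal K_d(\varepsilon)$ where $L_{d-1}$ is not Hurwitz. By (b), passing from $L_{d-1}$ to $L_d$ shifts the whole spectrum left by $\kappa_dz_d(\pi)\ge0$. A large $\kappa_d$ completes the induction. Take $X=\sum_{d\le1/\varepsilon}\kappa_dZ_d$. ∎

The next lemma shows that the deceivers can apply $X$ to the state without knowing any of the matrices.

**Lemma 3.** For every $n$, $\lambda\ge0$ and $\varepsilon>0$ there are $T>0$ and smooth $T$-periodic $F_i,G_i,H_i$ with the following property. Consider any plant of the form (5), of dimension $d\le1/\varepsilon$, with $|B_i|=1$ and $(A+\lambda\,\mathrm{Id},(E_\alpha))\in\mathcal K_d(\varepsilon)$. Under

$$
\dot\eta_i=F_i\eta_i+G_i\,(y_{(i,1)},y_{(i,2)})^\top,\qquad v_i=H_i\eta_i,
$$

the transition matrix $\Phi$ over $[0,T]$ satisfies $\varrho(\Phi)<e^{-\lambda T}$.

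**Proof:** Since $C_{(i,l)}=B_i^\top E_{(i,l)}$, these plants form a compact set in each of finitely many dimensions. All estimates below are uniform over them.

Evaluate the polynomial of Lemma 2 at the shifted tuple and expand it as $\sum_j\xi_jW_j$. Here the $W_j$ are words in $A,E_\alpha$, each containing some $E_\alpha$, and the numbers $\xi_j$ do not depend on the plant. By compactness there is $\beta>0$ such that the eigenvalues of $\tilde A=A-\sum_j\xi_jW_j$ have real part at most $-\lambda-2\beta$.

*Step 1: Elementary operations.* Write $\eta_i=(s_i,q_i)$. Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and integral one, and let $\varphi_h(t)=\varphi(t/h)/h$. In a time slot of length $h$, one deceiver $i$ performs one of the operations below, with $\alpha=(i,l)$, a constant $\chi$ and a derivative order $\ell$. All other inputs and register derivatives are zero.

| Operation | Dynamics in the slot | Limit as $h\to0$ |
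|---|---|---|
| read | $\dot q_i=\chi(-1)^\ell\varphi_h^{(\ell)}y_\alpha$ | $q_i\leftarrow q_i+\chi C_\alpha A^\ell z$ |
| write | $v_i=\chi\varphi_h^{(\ell)}s_i$ | $z\leftarrow z+\chi A^\ell B_is_i$ |
| copy | $\dot s_i=\varphi_hq_i$ | $s_i\leftarrow s_i+q_i$ |
| clear | $\dot s_i=(\ln h)\varphi_hs_i$, or likewise for $q_i$ | $s_i\leftarrow0$, or $q_i\leftarrow0$ |

Each slot map differs from its limit by $\mathcal O(h)$ in operator norm. For read and write, this follows from integration by parts:

$$
\int_0^h(-1)^\ell\varphi_h^{(\ell)}e^{At}\,dt=A^\ell\!\int_0^h\varphi_he^{At}\,dt,\qquad
\int_0^h\varphi_h^{(\ell)}e^{A(h-t)}\,dt=A^\ell\!\int_0^h\varphi_he^{A(h-t)}\,dt .
$$

Clearing multiplies a register by $h$, and the free motion of $z$ is $e^{Ah}=\mathrm{Id}+\mathcal O(h)$.

*Step 2: One word.* Let $W=A^{\ell_0}E_{\alpha_1}A^{\ell_1}\cdots E_{\alpha_p}A^{\ell_p}$, and let $i_j$ be the deceiver that measures $y_{\alpha_j}$. Then

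$$
Wz=A^{\ell_0}B_{i_1}\Big(\prod_{j=1}^{p-1}C_{\alpha_j}A^{\ell_j}B_{i_{j+1}}\Big)C_{\alpha_p}A^{\ell_p}z .
$$

We describe a schedule in terms of the limiting operations. First, deceiver $i_p$ clears both registers, reads $C_{\alpha_p}A^{\ell_p}z$ and copies. Then, for $j=p-1,\dots,1$, with $i=i_j$ and $i'=i_{j+1}$:

1. $i$ clears $q_i$ and reads $-C_{\alpha_j}A^{\ell_j}z$;
2. $i'$ writes $B_{i'}s_{i'}$;
3. $i$ reads $C_{\alpha_j}A^{\ell_j}z$;
4. $i'$ writes $-B_{i'}s_{i'}$;
5. $i$ clears $s_i$ and copies.

These five steps restore $z$. They leave in $s_i$ the former value of $s_{i'}$ multiplied by $C_{\alpha_j}A^{\ell_j}B_{i'}$, also when $i=i'$. Finally, $i_1$ writes $\chi A^{\ell_0}B_{i_1}s_{i_1}$. The result is $z\leftarrow(\mathrm{Id}+\chi W)z$, whatever the initial register values.

*Step 3: One period.* Run Step 2 for each $W_j$ with $\chi=-\tau\xi_j$, clear all registers, and wait for a time $\tau$. The limiting map is $(z,\eta)\mapsto(\Phi_\tau z,0)$, where

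$$
\Phi_\tau=e^{A\tau}\prod_j(\mathrm{Id}-\tau\xi_jW_j)=\mathrm{Id}+\tau\big(\tilde A+\mathcal O(\tau)\big).
$$

For small $\tau$, its eigenvalues are $1+\tau\mu$ with $\mu$ bounded and $\operatorname{Re}\mu\le-\lambda-\beta$. Hence

$$
\varrho(\Phi_\tau)\le1-(\lambda+\beta)\tau+\mathcal O(\tau^2)<e^{-\lambda\tau}.
$$

Fix such a $\tau$. The number of slots does not depend on $h$. So, as $h\to0$, the duration $T$ tends to $\tau$ and $\Phi$ tends uniformly to $\operatorname{diag}(\Phi_\tau,0)$. The spectral radius is uniformly continuous on bounded sets, so a small $h$ gives the claim.

The coefficients vanish near the ends of every slot, so their periodic extensions are smooth. ∎

### D. Main Result for General Games

Denote by $\mathcal L(n,\lambda,\varepsilon)$ the law (3) with the coefficients of Lemma 3. These coefficients do not depend on the costs, on $N$ or $k$, or on the victim sets.

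**Theorem 1.** Let $\lambda\ge0$, and let $\mathcal Z$ be a compact set of operating points at each of which $M$ is invertible and $\lambda^*>\lambda$. Then there is $\varepsilon^*>0$ such that, for all $\varepsilon\in(0,\varepsilon^*)$ and $\zeta^*=(u^*,\delta^*)\in\mathcal Z$, there are $K,R,\sigma^*>0$ and $\lambda'>\lambda$ with the following property.

Consider (1) with the law $\mathcal L(n,\lambda,\varepsilon)$ and $r=J^*(u^*)$, and let $w^*=(\zeta^*,0)$. If $\sigma\le\sigma^*$ and $|w(0)-w^*|\le R$, then

$$
|w(t)-w^*|\le Ke^{-\lambda't}|w(0)-w^*|+K\Big(a^\nu+\frac1{a^2\omega}\Big)\qquad\text{for all }t\ge0. \tag{7}
$$

In particular, the single family $\mathcal L(n,0,\varepsilon)$ covers every admissible point of every game with $n$ deceivers.

**Proof:** The tuples $(A+\lambda\,\mathrm{Id},(E_\alpha))$ depend continuously on $\zeta^*\in\mathcal Z$. By Lemma 1, they form a compact set disjoint from the closed set $\mathcal B_{N+n}$. Hence there is $\varepsilon^*\le1/(N+n)$ such that they all lie in $\mathcal K_{N+n}(\varepsilon)$ for $\varepsilon<\varepsilon^*$.

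Fix such an $\varepsilon$ and a point $\zeta^*$. The period map $P$ of (4) is $\mathcal C^1$ near its fixed point $w^*$, and $DP(w^*)$ is the matrix $\Phi$ of Lemma 3. Choose $\lambda'>\lambda$ and a norm $\|\cdot\|_*$ with $\|\Phi\|_*<e^{-\lambda'T}$. On a small closed ball around $w^*$ in this norm,

$$
\|P(w)-w^*\|_*\le e^{-\lambda'T}\|w-w^*\|_* .
$$

Let $w_j=w(jT)$ for the actual system. By Lemma 4, whenever $w_j$ is in this ball,

$$
\|w_{j+1}-w^*\|_*\le e^{-\lambda'T}\|w_j-w^*\|_*+K\sigma .
$$

For small $\sigma$ the sequence stays in the ball, and summing the geometric series gives (7) at the times $jT$. For $t\in[jT,(j+1)T]$, Gronwall's inequality for (4) and Lemma 4 give $|w(t)-w^*|\le K|w_j-w^*|+K\sigma$. This proves (7).

Lemma 4 is uniform in the initial time, so the same estimate holds starting from any multiple of $T$. ∎

For $\omega\ge a^{-\nu-2}$ the residual in (7) is $\mathcal O(a^\nu)$. With $\nu=1$, Theorem 1 thus gives the conclusion of [1, Thm. 1], for the law (3), on the larger set of admissible points.

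### E. Necessity of the Conditions

Consider the averaged game under arbitrary finite-dimensional $\mathcal C^1$ laws

$$
\dot u=-k\gamma(u,\delta),\quad
\dot\eta_i=\tilde F_i(t,\eta_i,J_i(u),u_i,\dot u_i,r),\quad
\delta_i=\tilde h_i(t,\eta_i,J_i(u),u_i,r). \tag{8}
$$

These laws may be designed from the model. They include (4) and the averaged form of the general deceptive dynamics in [1].

**Definition 3.** A law (8) *regulates $\zeta^*$ at rate $\lambda>0$* if:

* (a) for $r$ near $r^*=J^*(u^*)$, it has constant solutions $(u(r),\delta(r),\eta(r))$ that are $\mathcal C^1$ in $r$, with $J^*(u(r))=r$ and $(u(r^*),\delta(r^*))=\zeta^*$;
* (b) for $r=r^*$, the deviation of $(u,\eta)$ from this solution at time $t$ is at most $Ke^{-\lambda t}$ times the initial deviation, whenever the latter is small. □

**Theorem 2.** An operating point can be regulated at some positive rate by a law (8) if and only if it is admissible. In that case, the supremum of the possible rates is $\lambda^*$.

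**Proof:** Let $\zeta^*$ be admissible and $0<\lambda<\lambda^*$. For (4), property (a) follows from the inverse function theorem, since $M$ is the Jacobian of $(-k\gamma,J^*)$. Property (b) is the proof of Theorem 1 without the averaging error.

Conversely, suppose a law regulates $\zeta^*$ at rate $\lambda$. Differentiating the flow with respect to the initial state shows that all solutions $(\tilde u,\tilde\eta)$ of the linearized loop are $\mathcal O(e^{-\lambda t})$.

Let $\mathcal R_I\subset\mathcal N_I$. Consider the subspace on which $\tilde u\in\mathcal N_I$ and $\tilde\eta_i=0$ for $i\notin I$. There, deceivers outside $I$ see no variation in $J_i$ or $u_i$, so their $\tilde\delta_i$ vanish. Thus

$$
\dot{\tilde u}=A_0\tilde u+\sum_{j\in I}b_j\tilde\delta_j\in\mathcal N_I .
$$

They therefore see no variation in $\dot u_i$ either, and the subspace is invariant. Modulo $\mathcal R_I$, the vector $\tilde u$ evolves under $A_0$ alone, from an arbitrary initial value in $\mathcal N_I$. Every hidden mode thus has real part at most $-\lambda$, that is, $\lambda^*\ge\lambda$.

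Taking $I=[n]$ shows that $A_0$ is invertible on $\mathbb R^N/\mathcal R_{[n]}$. Since $\mathcal R_{[n]}\subset\operatorname{im}A_0+\operatorname{im}B_0$, the matrix $\Gamma$ is onto. Differentiating the identities $\gamma=0$ and $J^*=r$ in (a) gives $\{0\}\times\mathbb R^n\subset\operatorname{im}M$. Together these facts show that $M$ is onto, hence invertible. ∎

**Remark 2.** Theorem 2 concerns the averaged game. It does not cover laws that extract further measurements from the $\mathcal O(a)$ ripple in the costs. □

## IV. SEMI-GLOBAL DECEPTION

For nonlocal convergence we restore the nominal stability assumed in [1].

**Assumption 2.** The Nash equilibrium $x^*$ is globally exponentially stable for $\dot u=-k\gamma(u,0)$. □

The deceivers let the game settle and then move their references slowly, an idea borrowed from control-based continuation [15]. Fix a target $J^{\rm ref}\in\mathbb R^n$, an integer $m\geq1$, and a continuous $\psi:[0,1]\to\mathbb R^n$ with $\psi(0)=\psi(1)=0$. The default $\psi=0$ requires no information about the game. Other choices allow detours. The protocol is:

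1. On $[0,mT]$, hold $\delta=0$ and $\eta=0$. Each deceiver records $\hat r_i=J_i(x(mT))$.
2. On $[(m+j)T,(m+j+1)T)$, $j\ge0$, run $\mathcal L(n,\lambda,\varepsilon)$ with

$$
r_i=(1-\theta_j)\hat r_i+\theta_jJ_i^{\rm ref}+\psi_i(\theta_j),\qquad\theta_j=\min\{1,j/m\}.
$$

**Theorem 3.** Let Assumption 2 hold and let $\lambda\ge0$. Suppose there is a continuous path of operating points $\zeta(\theta)$, $\theta\in[0,1]$, with $\zeta(0)=(x^*,0)$, that realizes

$$
r(\theta)=(1-\theta)J^*(x^*)+\theta J^{\rm ref}+\psi(\theta),
$$

and along which $M$ is invertible and $\lambda^*>\lambda$.

Then there is $\varepsilon^*>0$ such that, for every $\varepsilon\in(0,\varepsilon^*)$, every compact $U\subset\mathbb R^N$ and every sufficiently large $m$, there are $K,\sigma^*>0$ and $\lambda'>\lambda$ for which the protocol gives

$$
|w(t)-(\zeta(1),0)|\le Ke^{-\lambda't}+K\sigma\qquad\text{for all }t\ge0,
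$$

whenever $u(0)\in U$ and $\sigma\le\sigma^*$.

**Proof:** Take $\varepsilon^*$ from Theorem 1 with $\mathcal Z=\zeta([0,1])$, and let $w_\theta=(\zeta(\theta),0)$. The corresponding matrices $\Phi_\theta$ are continuous in $\theta$, so their spectra lie inside one circle of radius less than one. Cauchy's formula on that circle gives an integer $p$ with $\|\Phi_\theta^p\|\le1/4$ for all $\theta$.

Let $\Psi(w,r^1,\dots,r^p)$ be the map of (4) over $p$ periods, with reference $r^l$ in period $l$. It is $\mathcal C^1$ near the compact set of points $(w_\theta,r(\theta),\dots,r(\theta))$. By uniform continuity of its derivative, there are $R_1,K_1>0$, independent of $\theta$, such that

$$
|\Psi(w,r^1,\dots,r^p)-w_\theta|\le\tfrac12|w-w_\theta|+K_1\max_l|r^l-r(\theta)| \tag{9}
$$

whenever both distances on the right are at most $R_1$. The trajectories involved lie in a compact set. We take $R_1$ no larger than the radius $R$ of Theorem 1 at $\zeta(1)$.

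Let $d_j=|w((m+jp)T)-w_{\theta_{jp}}|$. Let $o_m$ be the largest oscillation of $w_\theta$ or $r(\theta)$ over an interval of length $p/m$, so that $o_m\to0$. If $d_j\le R_1$ and $|\hat r-r(0)|+o_m\le R_1$, then (9) and Lemma 4 give

$$
d_{j+1}\le\tfrac12d_j+K_1\big(|\hat r-r(0)|+o_m\big)+o_m+K\sigma. \tag{10}
$$

Apply Assumption 2 and Lemma 4 on $[0,mT]$. By taking $m$ large and then $\sigma$ small, we can make $d_0$ and $|\hat r-r(0)|$ as small as we like, uniformly over $U$. We may thus ensure that $d_0\le R_1$, that $|\hat r-r(0)|+o_m\le R_1$, and that the terms after $d_j/2$ in (10) sum to at most $R_1/2$. By induction, $d_j\le R_1$ for all $j$.

At the first $j$ with $jp\ge m$, the reference equals $J^{\rm ref}$ and the state is within $R$ of $(\zeta(1),0)$. Theorem 1 applies from then on. The earlier part of the trajectory is uniformly bounded and is absorbed by enlarging $K$. ∎

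In Examples 1 and 2, the operating point is an affine function of the reference and is always admissible. Theorem 3 with $\psi=0$ therefore reaches every reference from every compact set of initial actions.

## V. DECEPTION IN GENERIC AND TWO-PLAYER GAMES

### A. Generic Games

A reference that no operating point realizes cannot be held at an equilibrium. For generic games with enough victims, this is almost always the only restriction.

**Proposition 1.** Let the costs be $\mathcal C^3$, and suppose one can choose distinct players $d_j\in\mathcal D_j$, $j\in[n]$. Add to each cost a polynomial of degree at most two. For Lebesgue-almost every choice of these polynomials, and almost every $r\in\mathbb R^n$, every operating point that realizes $r$ has $M$ invertible and $\lambda^*=\infty$.

**Proof:** Let $D$ be the total number of coefficients of the polynomials. At any $u$, these coefficients correspond bijectively to the 2-jets of the perturbed costs. The equation $\gamma=0$ determines the $N$ entries $\nabla_iJ_i$ from $\delta$ and the other first derivatives.

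Hence a perturbed game together with an operating point is described by a vector $\xi\in\mathbb R^{D+n}$, consisting of $u$, $\delta$ and the remaining jet entries. The map from $\xi$ to the coefficients and the realized reference is a $\mathcal C^1$ map of $\mathbb R^{D+n}$ to itself.

The following are polynomials in $\xi$:

$$
\det M,\qquad\det[b_1\ \ A_0b_1\ \cdots\ A_0^{N-1}b_1],\qquad\det[e_1\ \ A_0^\top e_1\ \cdots\ (A_0^\top)^{N-1}e_1].
$$

None vanishes identically. To see this, set $\delta=0$, so that $A_0$ is arbitrary and independent of the first derivatives. The choice of distinct victims lets $B_0$ have rank $n$. The matrix $C_0$ is constrained only by $(C_0)_{ii}=0$, so it too can have rank $n$. Both ranks are then attained at generic first derivatives. An invertible $A_0$ whose inverse maps $\operatorname{im}B_0$ onto $\operatorname{im}C_0^\top$ gives $\det M\ne0$. For the other two determinants, every nonzero vector is cyclic for some matrix.

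Where all three determinants are nonzero, there are no hidden modes, since $1\in I$ gives $\mathcal R_I=\mathbb R^N$ and $1\notin I$ gives $\mathcal N_I=\{0\}$. The remaining $\xi$ form a null set, whose $\mathcal C^1$ image is null. Fubini's theorem finishes the proof. ∎

### B. Two-Player Games

**Corollary 1.** Let $N=2$, $n=1$, and let Assumption 2 hold. Let $s\mapsto(\rho(s),s)$, with $s$ in a compact interval, be a continuous arc of the reaction curve $\nabla_1J_1=0$ with one end at $x^*$. Suppose that along the arc

$$
\nabla_1^2J_1>0,\qquad\nabla_2J_1\ne0,\qquad\nabla_1J_2\ne0. \tag{11}
$$

Then Theorem 3 applies, with $\lambda=0$ and $\psi=0$, to every value of $J_1$ on the arc.

**Proof:** Each point of the arc is an operating point with $\delta=-\nabla_2J_2/\nabla_1J_2$, and this gain vanishes at $x^*$. Both $b_1$ and $c_1^\top$ are nonzero multiples of $e_2$, and

$$
|\det M|=k^2\,|\nabla_1^2J_1\ \nabla_2J_1\ \nabla_1J_2|\ne0 .
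$$

We have $\mathcal N_\emptyset=\{0\}$ and $e_2\in\mathcal R_{\{1\}}$. So the only possible hidden mode is $(A_0)_{11}=-k\nabla_1^2J_1<0$.

Finally, $\rho$ is $\mathcal C^1$ by the implicit function theorem, and $\frac{d}{ds}J_1(\rho(s),s)=\nabla_2J_1\ne0$. The arc can therefore be parameterized by the cost. ∎

**Example 3 (The Path Hypothesis Cannot Be Dropped).** Let $J_1=\frac12x_1^2+x_2$ and $J_2=\frac12x_2^2+x_1(x_2+1)$, which satisfy Assumption 2. Each $r<-1$ is realized at $u=(0,r)$. There (11) holds, so the point is admissible.

Starting from $x^*=0$, however, the averaged game has $u_1\equiv0$, and $v=u_2+1$ satisfies $\dot v=-k(1+\delta)v+k$. Thus $v>0$, and $J_1>-1$, for every locally bounded $\delta(\cdot)$. □

## VI. CONCLUSION

For deceivers who use their own costs and actions, a rank condition and the hidden modes decide whether a reference can be locally exponentially regulated in the averaged game. One family of periodic laws gives practical stability in all such cases. Under nominal stability, it does so semi-globally along admissible paths from the Nash equilibrium. Loss of stability of the deceived game therefore does not, by itself, protect the victims.

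The construction shows what is possible and is not a practical tuning rule. Its constants come from compactness, its gains may be very large, and several deceivers must share a clock and a schedule. Quantitative bounds and unsynchronized deceivers are not addressed here.

## REFERENCES

[1] M. Tang, U. Javed, X. Chen, M. Krstić, and J. I. Poveda, "Deception in Nash equilibrium seeking," arXiv:2407.05168, 2024.

[2] P. Frihauf, M. Krstić, and T. Başar, "Nash equilibrium seeking in noncooperative games," *IEEE Trans. Autom. Control*, vol. 57, no. 5, 2012.

[3] M. Tang, M. Krstić, and J. I. Poveda, "Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs," *Proc. L4DC*, PMLR 283, 2025.

[4] M. Tang, M. Krstić, and J. I. Poveda, "Deception in oligopoly games via adaptive Nash seeking systems," arXiv:2505.24112, 2025.

[5] M. Abdelgalil, M. Krstić, and J. I. Poveda, "Non-holonomic gradient play: Leafwise Nash equilibria, stability, and deception," arXiv:2609.38051, 2026.

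[6] M. Tang, M. Abdelgalil, and J. I. Poveda, "The deceptive bandit problem: Exploratory coupling and the fragility of multi-agent learning," arXiv:2610.09120, 2026.

[7] E. J. Davison, "The robust decentralized control of a general servomechanism problem," *IEEE Trans. Autom. Control*, vol. 21, no. 1, 1976.

[8] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Autom. Control*, vol. 26, no. 5, 1981.

[9] P. P. Khargonekar and A. B. Özgüler, "Decentralized control and periodic feedback," *IEEE Trans. Autom. Control*, vol. 39, no. 4, 1994.

[10] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Math. Syst. Estim. Control*, vol. 7, 1997.

[11] D. E. Miller, "Near optimal LQR performance for a compact set of plants," *IEEE Trans. Autom. Control*, vol. 51, no. 9, 2006.

[12] D. E. Miller and E. J. Davison, "Near optimal LQR control in the decentralized setting," *Proc. IEEE CDC*, 2011.

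[13] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do," arXiv:2304.04282, 2023.

[14] E. Formanek, "Central polynomials for matrix rings," *J. Algebra*, vol. 23, 1972.

[15] J. Sieber and B. Krauskopf, "Control based bifurcation analysis for experiments," *Nonlinear Dynamics*, vol. 51, 2008.

## APPENDIX: THE AVERAGING ESTIMATE

This is the standard averaging argument, with the dependence on $a$ made explicit.

**Lemma 4.** Fix smooth periodic coefficients in (3), possibly zero, a horizon, a compact set $\mathcal W$ and a bound on a piecewise constant reference $r(\cdot)$. There are $K,\sigma^*>0$ such that the following holds for $\sigma\le\sigma^*$ and every initial time $t_0$. If a solution of (4) stays in $\mathcal W$ over the horizon, then the solution of (1), (3) with the same initial state exists over the horizon and stays within $K\sigma$ of it.

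**Proof:** Work in a closed ball containing the unit neighborhood of $\mathcal W$, with $a\le1$. Write (4) as $\dot w=f(t,w,r)$, and the actual system as $\dot w=f_a(t,w,r,\vartheta)$ with $\vartheta=\omega t$. By Assumption 1, $f_a$ is periodic in $\vartheta$. Let $\bar f_a$ be its mean in $\vartheta$.

We have $x=u+a\mu(\delta,\vartheta)$ with $\mu$ odd in $\vartheta$. The mean of $2\mu_j\sin\bar\omega_i\vartheta$ is $1$ if $j=i$, is $\delta_j$ if $j\le n$ and $i\in\mathcal D_j$, and is $0$ otherwise.

Expand $J_i(u+a\mu)$ to order $\nu$, with remainder $\mathcal O(a^{\nu+1})$. The linear term has zero mean. When $\nu=2$, the quadratic term multiplied by $\sin\bar\omega_i\vartheta$ is odd, so it also has zero mean. Hence the means of $J_i(x)$ and $\dot u_i$ are $J_i(u)+\mathcal O(a^\nu)$ and $-k\gamma_i+\mathcal O(a^\nu)$. This gives $|\bar f_a-f|\le Ka^\nu$.

Let

$$
\Upsilon(t,w,\vartheta)=\int_0^\vartheta(f_a-\bar f_a)\,d\vartheta'.
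$$

This function is periodic in $\vartheta$ and independent of $r$. Each of $f_a$, $\Upsilon$, $\partial_t\Upsilon$ and $\partial_w\Upsilon$ is bounded by $K/a$. Along the actual solution,

$$
\frac d{dt}\Big(w-\frac\Upsilon\omega\Big)=\bar f_a-\frac{\partial_t\Upsilon+(\partial_w\Upsilon)f_a}{\omega}=f(t,w,r)+\mathcal O(\sigma).
$$

Since $|\Upsilon|/\omega\le K\sigma$, integration gives

$$
w(t)=w(t_0)+\int_{t_0}^tf(s,w(s),r(s))\,ds+\mathcal O(\sigma).
$$

The field $f$ is Lipschitz in $w$ on the ball, with a constant independent of $a$ and $\omega$. Gronwall's inequality therefore gives the bound $K\sigma$ for as long as the solution stays in the ball. For $K\sigma<1$ it cannot leave the ball within the horizon. ∎
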